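# A Short Proof of Topsøe's Minimax Theorem by Averaging

Claude

*Autonomous unpublished manuscript*

Topsøe showed that the code length game over a convex set of distributions on a countable space has a value and a unique optimal code, provided the maximum entropy is finite. We prove this from first principles, together with its counterpart for convex sets of distributions at finite divergence from a reference distribution. The optimal strategy is written down as a lower limit of arithmetic means, and its optimality follows from monotone convergence.

## INTRODUCTION OF THE TWO GAMES

Let $(I,\mathscr I,\lambda)$ be a measure space. All integrals and norms are taken with respect to $\lambda$. A *density* is a measurable function $p:I\to[0,\infty)$ with $\int p=1$, and we identify it with the distribution it defines. Two cases will occur. In the *absolute case*, $I$ is countable and $\lambda$ is counting measure. In the *relative case*, $I$ is arbitrary and $\lambda$ is a probability measure $\eta$.

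Put $\varphi(x)=x\log x$, with $\varphi(0)=0$, and
$$H(p)=-\int\varphi(p).$$
In the absolute case, $H(p)\in[0,\infty]$ is the entropy of $p$. In the relative case, $-H(p)\in[0,\infty]$ is the divergence $D(p\,\|\,\eta)$.

For $0\le x<\infty$ and $0\le y\le\infty$ put
$$d(x,y)=x\log\frac xy-x+y,$$
where $d(0,y)=y$, $d(x,\infty)=\infty$, and $d(x,0)=\infty$ if $x>0$. As a function with values in $[0,\infty]$, $d$ is continuous in $y$ for fixed $x$ and lower semi-continuous in $x$ for fixed $y$. Taking $t=\sqrt{y/x}$ in $\log t\le t-1$ gives the classical bound
$$d(x,y)\ge(\sqrt x-\sqrt y)^2, \tag{1}$$
which is obvious in the boundary cases. The divergence of two densities is $D(p\,\|\,r)=\int d(p,r)$. By (1) it is non-negative and vanishes only when $p=r$ almost everywhere.

Let $C$ be a non-empty set of densities. Nature selects $p\in C$, the observer selects any density $r$, and the observer loses
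$$L(r,p)=-\int p\log r .$$
This describes both games of Topsøe [10]. In the absolute case, $\kappa=-\log r$ is a *code* and $L(r,p)=\langle\kappa,p\rangle$ is its average length. In the relative case, $\Delta=\log r$ is a *code improvement* and $-L(r,p)=\langle\Delta,p\rangle$ is the observer's payoff.

The game *has a value* if $\sup_p\inf_r L=\inf_r\sup_p L$. A strategy $r$ is *optimal* if it minimizes $\sup_p L(r,p)$. Since $-p\log r=-\varphi(p)+d(p,r)+p-r$, we have
$$L(r,p)=H(p)+D(p\,\|\,r)\qquad\text{whenever } H(p)\text{ is finite.} \tag{2}$$

Finally, put $h=\sup_{p\in C}H(p)$. When $h$ is finite, we call $\delta(p)=h-H(p)$ the *deficit* of $p\in C$.

The main result of [10] is its Theorem 3, which rests on its Theorems 1 and 2. All three are contained in Theorem 2 below. The relative versions, Theorems 8 and 9 of [10], form our Theorem 3.

## THE CENTER OF ATTRACTION

We begin with a fact about sequences of numbers.

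**Lemma 1.** *For $x_0,x_1,\ldots\in[0,\infty)$ put*
$$m_n=\frac{x_0+\dots+x_n}{n+1},\qquad s_n=\sum_{k=0}^n\varphi(x_k)-(n+1)\,\varphi(m_n).$$
*Then $0=s_0\le s_1\le\cdots$, and $d(x_0,\liminf m_n)\le\lim s_n$.*

**Proof.** As $(n+1)m_n=n\,m_{n-1}+x_n$ and $\varphi$ is convex,
$$s_n-s_{n-1}=\varphi(x_n)+n\,\varphi(m_{n-1})-(n+1)\,\varphi(m_n)\ge0 .$$
As $\sum_{k\le n}x_k=(n+1)m_n$, the definition of $d$ gives
$$s_n=\sum_{k=0}^n d(x_k,m_n)\ge d(x_0,m_n).$$
Now let $n\to\infty$ along a subsequence on which $m_n$ tends to its lower limit. □

Both ingredients are known. The monotonicity of the gap in Jensen's inequality is classical, cf. [11]. The identity for $s_n$ is the pointwise, equal-weight form of Lemmas 4 and 7 of [10], and $d$ is the Bregman distance [1] belonging to $\varphi$.

**Theorem 1.** *Let $C$ be convex and let $h$ be finite. Choose $p_1,p_2,\ldots\in C$ with $\sum\delta(p_k)<\infty$, and define pointwise*
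$$q=\liminf_{n\to\infty}\frac{p_1+\dots+p_n}{n}.$$
*Then $q$ is a density, up to a null set, and:*

(a) *$D(p\,\|\,q)\le\delta(p)$ for all $p\in C$;*

(b) *$\|p-q\|_1\le2\sqrt{\delta(p)}$ for all $p\in C$;*

(c) *$\liminf_k\,[H(p_k)+D(p_k\,\|\,r)]\ge h+D(q\,\|\,r)$ for every density $r$.*

**Proof.** Let $p\in C$. We may assume $\delta(p)<\infty$. Fix $N$ and apply Lemma 1, at each point of $I$, to the sequence
$$p,\ p_{N+1},\ p_{N+2},\ \ldots$$
Its means $m_n$ belong to $C$. Their lower limit is $q$, because adding or deleting finitely many terms does not affect the lower limit of the means. The functions $\varphi(p)$ and $\varphi(p_k)$ are integrable and $H(m_n)\le h$, so
$$\int s_n=(n+1)H(m_n)-H(p)-\sum_{k=N+1}^{N+n}H(p_k)\ \le\ \delta(p)+\sum_{k>N}\delta(p_k).$$
By Lemma 1 and monotone convergence, the right-hand side also bounds $\int d(p,q)$. Letting $N\to\infty$ and using (1), we obtain
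$$\int(\sqrt p-\sqrt q)^2\le\int d(p,q)\le\delta(p). \tag{3}$$

All the assertions follow from (3). Taking $p=p_k$ shows that $\|\sqrt{p_k}-\sqrt q\|_2\to0$, so $\|\sqrt q\|_2=1$. Thus $q$ is a density, and (a) holds. The Cauchy–Schwarz inequality gives (b):
$$\|p-q\|_1\le\|\sqrt p+\sqrt q\|_2\,\|\sqrt p-\sqrt q\|_2\le2\sqrt{\delta(p)}.$$
Summing (3) over the $p_k$ shows that $\sum_k(\sqrt{p_k}-\sqrt q)^2$ is integrable, so $p_k\to q$ almost everywhere. Fatou's lemma now gives $\liminf_k\int d(p_k,r)\ge\int d(q,r)$. Since $H(p_k)\to h$, this is (c). □

By (b), every sequence in $C$ along which $H$ tends to $h$ converges to $q$ in total variation. Hence $q$ does not depend on the choice of the $p_k$, and it is the *center of attraction* of [10].

The monotonicity in Lemma 1 is what makes the proof short. The single integrable function $\lim s_n$ dominates $d(p,m_n)$ for all $n$ at once. We may therefore pass to the limit along a different subsequence at each point of $I$, and no convergence has to be established beforehand.

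## THE ABSOLUTE GAME

Here $I$ is countable, and we write $H_{\max}(C)$ for $h$.

**Theorem 2.** *Let $C$ be a non-empty convex set of distributions on $I$ with $H_{\max}(C)<\infty$. There is a unique distribution $q$ to which every sequence $(\mu_n)\subseteq C$ with $H(\mu_n)\to H_{\max}(C)$ converges in total variation, and*
$$H(p)+D(p\,\|\,q)\le H_{\max}(C)\qquad\text{for all }p\in C.$$
*The game has the value $H_{\max}(C)$, and $-\log q$ is the only optimal code. More precisely, every code $\kappa=-\log r$ satisfies*
$$\sup_{p\in C}\langle\kappa,p\rangle\ge H_{\max}(C)+D(q\,\|\,r).$$

**Proof.** The first assertions are (b) and (a) of Theorem 1. Since $H$ is finite on $C$, (2) gives $\inf_rL(r,p)=H(p)$, and so $\sup_p\inf_rL=h$. Combining (2) with (a) and with (c), we get
$$\sup_{p\in C}L(q,p)\le h,\qquad \sup_{p\in C}L(r,p)\ge h+D(q\,\|\,r)\quad\text{for every density }r.$$
Thus $\inf_r\sup_pL=h$, and the infimum is attained at $r=q$ and nowhere else. □

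An optimal strategy for nature is a member of $C$ with deficit zero. By (b), one exists exactly when $q\in C$ and $H(q)=H_{\max}(C)$.

## THE RELATIVE GAME

Now $\lambda=\eta$ is a probability measure on an arbitrary measurable space. Put $D_{\min}=\inf_{p\in C}D(p\,\|\,\eta)$.

**Theorem 3.** *Let $C$ be a convex set of distributions, absolutely continuous with respect to $\eta$, with $D_{\min}<\infty$.*

(i) *There is a unique distribution $q\ll\eta$ to which every sequence $(\mu_n)\subseteq C$ with $D(\mu_n\,\|\,\eta)\to D_{\min}$ converges in total variation, and*
$$D(p\,\|\,\eta)\ge D_{\min}+D(p\,\|\,q)\qquad\text{for all }p\in C.$$

(ii) *Suppose in addition that $D(p\,\|\,\eta)<\infty$ for all $p\in C$. Then the game with payoff $\langle\Delta,p\rangle$ has the value $D_{\min}$, and $\log q$ is the only optimal code improvement. More precisely, every code improvement $\Delta=\log r$ satisfies*
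$$\inf_{p\in C}\langle\Delta,p\rangle\le D_{\min}-D(q\,\|\,r).$$

**Proof.** We have $h=-D_{\min}$ and $\delta(p)=D(p\,\|\,\eta)-D_{\min}$, so (i) is (b) and (a) of Theorem 1. Under the hypothesis of (ii), $H$ is finite on $C$. The proof of Theorem 2 then applies word for word, and it remains only to change signs. □

## A LIMITING EXAMPLE

The extra hypothesis in (ii) is also made in [10], where it is suggested that $D_{\min}<\infty$ might be enough. The hypothesis cannot be dropped.

Let $\eta$ be Lebesgue measure on $[0,1]$. Let $q$ equal $3/2$ on $[0,\frac12]$ and $1/2$ elsewhere. Let $p$ vanish on $[0,\frac12]$, and put
$$p(\tfrac12+u)=\frac{\log 2}{u\log^2u}\qquad\text{for }0<u\le\tfrac12 .$$
Then $p$ is a density with $\int\varphi(p)=\infty$. Take for $C$ the segment joining $q$ and $p$.

Every member of $C$ other than $q$ dominates a positive multiple of $p$, and so has infinite divergence from $\eta$. Hence $D_{\min}=D(q\,\|\,\eta)<\infty$, and the center of attraction is $q$. But $\langle\log q,p\rangle=-\log2$, whereas $\Delta=0$ secures the payoff $0$. So $\log q$ is not optimal. As $\log q$ is bounded, it also does not suffice to require that its payoffs be well defined, as is proposed in [6, Proposition 1].

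We end by comparing the argument with earlier ones. The proof in [10], building on Csiszár [2], has two stages. First, the identity for mixtures is applied to midpoints and combined with Pinsker's inequality to show that a maximizing sequence is Cauchy, and completeness supplies a limit. Second, the identity is applied again, to a sequence converging at a prescribed rate and perturbed towards $p$, and joint lower semi-continuity of $D$ yields (a). The later proofs for general convex sets that we know, such as those in [4] and [7], keep this plan. See [3] for the further theory of $q$, there called the generalized $I$-projection, and [5], [9] for duality in more general games.

In the present proof the first stage disappears. The center is given by a formula, the convexity of $C$ is used once, and (a) comes first, with normalization and convergence as its consequences. No completeness theorem, compactness of a set of distributions or minimax theorem is used, and the one-line bound (1) does what remains of the work of Pinsker's inequality.

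The idea of giving $p$ a vanishing weight in a mixture is taken from [10], as is the passage to the limit in (c). The use of arithmetic means recalls Komlós's theorem [8], which is not needed here. What we believe to be new is the pointwise monotone argument leading to (3).
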